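# Breiman's random forest can vote for the wrong class: Bayes inconsistency with independent uniform features

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the original random forest classifier (bootstrap samples, random candidate features, Gini splits, fully grown trees and a plurality vote) can fail to be Bayes consistent when there are many independent uniform features. For every sufficiently large number $q$ of candidate features, we give a label distribution, independent of the features, for which the forest almost never predicts the most probable class. This holds in every sufficiently large fixed dimension, as the sample size and the number of trees tend to infinity. With subsampling at any rate, the accuracy can be an arbitrarily small fraction of the Bayes accuracy. With two classes, subsampling and a suitable fixed node size, the forest is worse than a coin toss. The main tool is a limit theorem that reduces the votes of the adaptive forest to an explicit Markov chain. The default choice $q=\lfloor\sqrt D\rfloor$ is covered only in the two-class example, with the dimension $D$ growing with the sample size.

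## 1. Introduction

Breiman's random forest (BreimanRF) [1] classifies by a vote among randomized decision trees. Each tree is grown on a bootstrap sample. At each node it takes the best Gini split among $q$ randomly chosen features, and it stops when the leaves are pure. A basic theoretical question is whether the error of this rule converges to the Bayes risk.

The same labels choose the splits and label the leaves, which makes the question hard. A line of work has therefore changed the algorithm until consistency could be proved [2–6]. For example, the data-driven multinomial random forest (DMRF) of Chen, Wang and Lei [6] randomizes some splits and lets the node size diverge. This leaves open whether such changes are needed for well-behaved features. The known failures of fully grown forests occur when the features are essentially one-dimensional. They are failures of variance, and subsampling removes them [2].

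In this paper, we show that BreimanRF can fail through bias. In our examples the features are uniform on $[0,1]^D$ and the label is independent of them, so the forest only has to find the most frequent class.

- With bootstrap samples and fully grown trees, the forest almost never predicts a class that is $3/2$ times as probable as any other. With subsampling, $3/2$ can be replaced by any larger constant (Theorem 3.2).
- With two classes, subsampling and a suitable node size, the forest almost always predicts the minority class, for any given minority probability in $(3/8,1/2)$ (Theorem 3.3).

Both results rest on Theorem 3.1, which describes the votes as $n\to\infty$ in a large fixed dimension. The difficulty is that every feature is reused many times along a branch, so the data in a deep node are conditioned on an unbounded number of earlier optimizations.

## 2. Related work

Biau, Devroye and Lugosi [2] proved consistency for several simplified forests. Denil et al. [3], the Bernoulli forest [4] and the multinomial forest [5] use separate observations for splitting and for prediction, as do honest forests [7]. DMRF [6] drops this separation and assumes $k_n/\log n\to\infty$ and $k_n/n\to0$ for the node size $k_n$.

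For unmodified CART splits, consistency in regression is known for additive models [8, 9] and under a sufficient impurity decrease condition [10]. These results limit the size of the trees, or combine subsampling with a further hypothesis on the dependence between the noise and the partition.

On the negative side, fully grown forests are weighted layered nearest neighbor rules [11]. It follows that they are inconsistent when the features lie on the diagonal [2]. That example has no density, and the unweighted layered nearest neighbor estimate is consistent when a density exists and $D\ge2$ [12]. A second example in [2] concerns trees that minimize the empirical error and are stopped early. Tang et al. [13] treat nonadaptive trees. Chetverikov, Shaikh and Wilhelm [14] prove inconsistency of adaptive regression and probability forests with fixed node size and one covariate, and give an example of asymptotic bias. Other lower bounds concern pointwise rates of single trees [15] and interactions in growing dimension [16]. To our knowledge, it was not known whether the fully grown classifier can be Bayes inconsistent when $D\ge2$ and the features have a density.

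The preference of CART for end cuts is classical [17], and so is the use of counting arguments for data-dependent partitions [18, 19]. Our "flat words" are a discrete form of Brownian slow points [20]. The extremal property of binary relative entropy used in Section 3.4 is due to Hoeffding [21]; see also [22].

Section 3 defines the algorithm and states the results. Section 4 discusses their scope, and Section 5 concludes. All proofs are in the Appendix.

## 3. The inconsistency of BreimanRF

### 3.1 The algorithm

The data $(X_1,Y_1),\dots,(X_n,Y_n)$ and the test pair $(X,Y)$ are i.i.d. Throughout, $X$ is uniform on $[0,1]^D$ and $Y\in\{1,\dots,c\}$ is independent of $X$. We write $p_y=P(Y=y)>0$ and assume $p_1>p_y$ for $y\ne1$. The Bayes risk is $L^*=1-p_1$.

#### 3.1.1 Sampling

Each tree uses one of two schemes.

- **(B)** The bootstrap: $n$ draws with replacement.
- **(S)** A subsample without replacement, whose size is independent of the data and tends to infinity in probability. This includes the full sample and the Bernoulli sampling of [6].

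A *point* is an observation drawn at least once. Its *weight* $w$ is its multiplicity, and its *type* is the pair $(y,w)$ of label and weight. The limiting type frequencies are $\nu_{y,w}=p_y\pi_w$, where $\pi_w=1/((e-1)w!)$ under (B) and $\pi_1=1$ under (S).

#### 3.1.2 Splitting

For a set $S$ of points, let $|S|$ be their number, $W_S$ their total weight, and $h_S\in\mathbb R^c$ the vector of class weights. At a node $A$, put $f=h_A/W_A$. The *gain* of the cut $(S,A\setminus S)$ is $W_A$ times its Gini impurity reduction:

$$\Delta(S)=\frac{\|h_S-W_Sf\|^2}{W_S\,(1-W_S/W_A)}.\tag{1}$$

The tree draws $q$ of the $D$ features without replacement and orders the points of $A$ along each. It takes the cut of largest gain and places the threshold midway between the two adjacent values. Ties may be broken by any fixed rule that uses only the $q$ ordered lists of types and independent randomness.

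#### 3.1.3 Leaves and voting

A node with fewer than $s$ points is a leaf, and predicts its heaviest class. The value $s=2$ gives fully grown trees. Splitting a pure node changes no prediction, so we let all nodes with at least $s$ points be split.

The forest $g_n$ is the plurality vote of $M$ trees, where $M=M_n\to\infty$ or $M=\infty$. Let $V_n(X)\in\mathbb R^c$ be the law of one tree's prediction at $X$, given $X$ and the data.

**Definition 3.1:** The forest is weakly consistent if $P(g_n(X)\ne Y)\to L^*$. It is strongly consistent if its error probability given the data converges to $L^*$ almost surely.

Strong consistency implies weak consistency, so our examples rule out both.

### 3.2 The limit of the votes

The following chain describes the node containing the test point when every node receives completely new features.

---

**Algorithm 1** The limit chain

1. **Input:** a finite set $A_0$ of points with given types. Write $N_t=|A_t|$.
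2. **While** $N_t\ge s$:
3. &emsp;Draw $q$ independent uniform orderings of $A_t$ and find the cut of largest gain.
4. &emsp;Move to its side $S$ with probability $(|S|+\frac12)/(N_t+1)$, and call this side $A_{t+1}$.
5. **Return** the heaviest class in the final set.

---

Let $G(A_0)=(G_y(A_0))_y$ be the law of the output.

**Definition 3.2:** A set $A$ is *$\delta$-balanced* if its type frequencies are within $\delta$ of $\nu$ in $\ell^1$, and $\sum_{i\in A}e^{w_i}\le10|A|$.

The *upper tree* is the part of an actual tree obtained by stopping at every node that has at most $K$ points or is not $\delta$-balanced. The first lemma shows that it has few cuts, despite the preference for end cuts.

**Lemma 3.1:** Let $0<\delta\le\pi_1p_2/2$. For every $\varepsilon>0$ there are $K\ge s$ and $D_0$ with the following property. For all $D\ge D_0$, and any $m$ points with given types and independent uniform features, the expected number of cuts in the upper tree is at most $\varepsilon m$.

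The bound is uniform in $m$, which allows $n\to\infty$ with $D$ fixed.

**Theorem 3.1:** Fix $p$, $q$, $s$, the sampling scheme, $\delta>0$ and an integer $k_1$. Let $\mathcal G$ be the convex hull of the vectors $G(A)$, over all $\delta$-balanced $A$ with $|A|\ge k_1$. Then

$$\lim_{D\to\infty}\ \limsup_{n\to\infty}\ E\,\operatorname{dist}(V_n(X),\mathcal G)=0 .$$

### 3.3 Fully grown trees

A side with $k$ points receives about $k+\frac12$ points' worth of volume. Points that are cut off early therefore gain volume at the expense of those that wait.

**Lemma 3.2:** The limit chain has the following properties.

(a) For every point $i$, the process $\dfrac{\mathbf 1\{i\in A_t\}}{N_t+1}\exp\Big(\sum_{r<t}\dfrac1{2N_r}\Big)$ is a supermartingale. So is the same process without the exponential factor.

(b) $E\sum_t1/N_t\le2$, where the sum is over all steps.

(c) If $s=2$ and $N_0\ge2$, the chain ends at a given point with probability at most $3/(2N_0)$.

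We also need to follow the composition of the node over arbitrarily many scales. Fix $k_0<k_1\le N_0$. A cut whose smaller side has $k$ points is *small* if $k\le k_0$, *medium* if $k_0<k<k_1$, and *large* otherwise.

Put $R_0=N_0$. Multiply $R_t$ by $N_{t+1}/N_t$ after a large cut, and leave it unchanged otherwise. Then $R_t\ge\max(N_t,k_1)$. The *mass* of a subset of $A_t$ is its size divided by $R_t$. Merge the types into at most $k_1^{1/10}$ *kinds*, and let $x_t$ be the vector of their masses, with total $|x_t|=N_t/R_t$. The *drift* is the sum of $\|x_{t+1}-x_t\|_1$ over medium and large cuts.

**Lemma 3.3:** Let $k_1\ge\log^{10}q$. Let $\tau$ be a stopping time before which every step has conditional probability at most $\zeta$ of a medium cut. Over the steps $t<\tau$, each of the following is $O(k_1^{-1/4}+\zeta k_1)$:

- the expected drift;
- the probability of entering the smaller side of a medium cut;
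- the expected sum of $1/N_t$ over medium and large cuts.

We now define the example. Fix $\rho\ge3/2$ and $0<\mu<1/10$, and put $b=\lceil q^{3/4}\rceil$ and $\beta=(1-\mu)/(b+\rho)$. The label distribution has

$$\text{class 1 with probability }\rho\beta,\quad b\text{ common classes with probability }\beta,\quad q^2\text{ rare classes with probability }\mu/q^2.\tag{2}$$

The typical best cut now removes two points with the same label. Many such cuts are available, and (1) prefers the class that is lightest in the node. The weight-one points of class 1 therefore wait until almost no volume is left. The rare classes ensure that the heavier points of class 1 leave without taking weight-one points with them.

**Lemma 3.4:** Let $s=2$ and let $p$ be given by (2). As $q\to\infty$, uniformly over $q^{-5}$-balanced sets $A$ with $|A|\ge q^{30}$,

$$G_1(A)\le p_1\Big[\tfrac32(1-\pi_1)+2(4\mu)^{1/4}+o(1)\Big].$$

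These results give the main theorem.

**Theorem 3.2:** Consider fully grown trees. Under (B) let $\rho=3/2$, and under (S) let $\rho\ge3/2$ be arbitrary. There are $\mu$ and $q_0$ such that, for every $q\ge q_0$ and the distribution (2),

$$\lim_{D\to\infty}\ \limsup_{n\to\infty}P(g_n(X)=1)=0 .$$

Hence, for every $\varepsilon>0$ and every sufficiently large fixed $D$,

$$\limsup_{n\to\infty}P(g_n(X)=Y)\le(1/\rho+\varepsilon)(1-L^*).$$

In particular, BreimanRF is not weakly consistent for this distribution.

### 3.4 Two classes

With larger leaves, a second mechanism appears. In a node with minority proportion $r$, the best cut typically removes a group with minority proportion $1-r$. This group becomes a leaf that votes for the minority. Such leaves can fill more than half of the volume before the minority points run out.

**Lemma 3.5:** Under (S), let $c=2$, $p_2\in(3/8,1/2)$ and $s=\lceil\log^2q\rceil$. Fix $z$ with $\sqrt{1-2p_2}<z<1/2$. As $q\to\infty$, uniformly over $(1/\log q)$-balanced sets $A$ with $|A|\ge\log^{10}q$,

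$$G_2(A)\ge1-z-o(1).$$

**Theorem 3.3:** In the setting of Lemma 3.5, for every sufficiently large $q$,

$$\lim_{D\to\infty}\ \liminf_{n\to\infty}P(g_n(X)\ne Y)=1-L^*>\tfrac12 .$$

When the dimension grows with $n$, the same failure occurs for the default number of candidates.

**Corollary 3.1:** In the setting of Lemma 3.5, let $D=n^5$ and $q=\lfloor\sqrt D\rfloor$. Suppose that the subsample has at least $\sqrt n$ points with probability tending to one. Break ties by the first candidate drawn and then by the lowest threshold. Then $P(g_n(X)\ne Y)\to1-L^*$.

The node size here satisfies $s/\log n\to\infty$ and $s/n\to0$, the conditions used in fixed dimension in [6].

## 4. Discussion

In these examples the mean votes are in the wrong order. More trees and smaller subsamples reduce variance, but they do not change that order. By contrast, the bagged nearest neighbor rule becomes universally consistent once the subsample is a vanishing fraction of the data and its size diverges [2].

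The results have three limits.

- Theorems 3.2 and 3.3 require $D$ to be very large compared with $q$. They do not settle $q=\lfloor\sqrt D\rfloor$ in fixed dimension.
- The fully grown example has about $q^2$ classes, and its absolute excess risk is of order $q^{-3/4}$. The two-class example has excess risk up to nearly $1/4$, but it uses scheme (S), hard votes and $s>2$.
- The thresholds for $q$ and $D$ given by the proofs are enormous. We make no claim about practical sample sizes.

## 5. Conclusions and future works

The paper makes three contributions.

① It shows that the fully grown bootstrap forest can be Bayes inconsistent with many independent uniform features, and that subsampling does not repair this.

② It shows that, with two classes and a fixed node size, the vote can be worse than random guessing.

③ It reduces the asymptotic votes on pure noise to an explicit Markov chain, for any label distribution, node size and fixed $q$.

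The consistency of fully grown forests remains open for two classes, and for $q=\lfloor\sqrt D\rfloor$ in fixed dimension $D\ge2$.

## Appendix

We use Hoeffding's inequality, also for sampling without replacement [21], and two facts about a uniform ordering of $N$ points.

**(F1)** An event determined by the types at $t\le N/2$ given positions has probability at most $(N/(N-t))^t\le e^{2t^2/N}$ times its probability under sampling with replacement.

**(F2)** The set of the first $k$ points is a Bernoulli$(k/N)$ sample conditioned to have size $k$. The conditioning event has probability at least $1/(7\sqrt k)$, by Chebyshev's inequality and because $k$ is the most likely size.

### The proof of Lemma 3.1:

We may assume that the root is balanced, so its weight is at most $3m$. Fix $B\ge6/\varepsilon$ and let $K\ge4B$. Call a cut *thin* if one side has weight at most $B$. The number of other cuts is at most $3m/B\le\varepsilon m/2$, since $L$ such cuts produce at least $L$ disjoint nodes of weight above $B$. It remains to count thin cuts. Constants below depend only on $B$ and $\nu$.

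**Step 1: flat words.** For a sequence of $\ell$ types, let $W_k$ and $H_k$ be the total weight and the class-1 weight of its first $k$ terms. Call it *flat* if some $f\in[0,1]$ satisfies

$$|H_k-fW_k|\le2\sqrt{BW_k}\qquad(k\le\ell).$$

By (1), a thin cut has gain at most $4B$. So if a thin cut is chosen at $A$, every candidate ordering begins with a flat word, from either end and for every $\ell<|A|$.

We claim that, for independent letters drawn from a balanced set,

$$P(\text{flat})\le C\ell^{-\lambda}\quad\text{for some }\lambda>0.\tag{3}$$

Let $f^*$ be the weight share of class 1 in that set. The walk $Z_k=H_k-f^*W_k$ has centered steps with bounded third moment. Their variance is bounded below, because the types $(1,1)$ and $(2,1)$ have frequencies bounded below.

By Chebyshev's inequality, outside an event of probability $C\ell^{-1/4}$ we have $|Z_\ell|\le\ell^{3/4}$, and $W_k\le4k$ for all powers of two $k\in[\ell^{1/4},\ell^{1/2}]$. Flatness then gives $|f-f^*|\le C\ell^{-1/4}$, and hence $|Z_k|\le C'\sqrt k$ for these $k$. The increments $Z_{2k}-Z_k$ are independent. By the Berry–Esseen theorem, for large $\ell$ each exceeds $3C'\sqrt k$ in absolute value with probability bounded below. Their number is of order $\log\ell$, which proves (3).

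**Step 2: the cost of adaptivity.** Fix a power of two $N\ge K/2$ and put $u=N/D$. The split nodes of the upper tree with sizes in $[N,2N)$ form paths, which we call *branches*. Each branch has at most $N$ nodes, and nodes on different branches are disjoint.

Let $\Phi\ge0$ be a function of the types and the $D$ orderings of a set. Suppose that $Ee^\Phi\le e^H$ for every set of size in $[N,2N)$ with independent uniform orderings. Then

$$E\sum_{\text{branches}}\ \max_{A\in\text{branch}}\Phi(A)\le\frac mN\big(H+CD\psi(u)\big),\qquad \psi(u)=\begin{cases}\sqrt u,&u\le1,\\1+\log u,&u>1.\end{cases}\tag{4}$$

To prove this, take any $r\le m/N$ disjoint nodes with sizes in $[N,2N)$. Consider the subtree that joins them to the root, and contract its nonbranching paths. The result is a binary tree with $r$ leaves.

A contracted path intersects a set with a box. This is described by $2D$ numbers: how many lowest points to remove along feature 1, then how many highest, and so on. All these numbers add up to at most $m$. Together with the tree shape, the features of the branching cuts and the leaf sizes, they form a *code*. The code determines the rank of every cut, so it recovers the $r$ sets from the data.

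For given $r$, there are at most $(4DN)^r\binom{m+4Dr}{4Dr}$ codes. The logarithm of the total number of codes is therefore at most

$$\frac mN\Big[\log(8DN)+N\log(1+4/u)+4D\log(1+u/4)\Big]\le C\frac mND\psi(u).$$

Now fix a code. The sets it produces do not change if the values of one feature are permuted within one of them. Given these sets, their orderings are thus independent and uniform, so $E\exp(\sum\Phi)\le e^{mH/N}$. Summing over codes and applying Jensen's inequality gives (4).

In the next two steps, every statistic is set to zero on unbalanced sets.

**Step 3: $u\le u_0$.** Here $u_0$ is a large constant. Put $\ell=\lfloor\sqrt N\rfloor$, and let $\phi(A)$ be the fraction of features whose first $\ell$ points form a flat word. By (3) and (F1), the function $\Phi=\frac\lambda2(\log\ell)D\phi$ admits $H=CD\ell^{-\lambda/2}$.

The first candidate at $A$ is independent of the data and of the earlier choices. So the cut at $A$ is thin with conditional probability at most $\phi(A)$. By (4), the expected number of thin cuts at this scale is at most

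$$Cm\,\frac{N^{-\lambda/4}+\psi(N/D)}{\log N}.$$

Sum over powers of two $N\in[K/2,u_0D]$, treating $N\le\sqrt D$ separately. The total is at most

$$m\big(CK^{-\lambda/4}+CD^{-1/4}+C(u_0)/\log D\big).\tag{5}$$

**Step 4: $u>u_0$.** Put $\ell=\lceil u^{1/6}\rceil$ and $T=D\lceil u^{1/3}\rceil$. Index the $2D$ ends of the orderings of $A$ by $e$. For nonnegative integers $a=(a_e)$ with $\sum a_e\le T$, let $E_e$ consist of the $a_e+\ell$ points nearest to the end $e$. Note that $\sum|E_e|\le3T$. Define:

- the overlap $J(a)=\sum_e|E_e|-|\bigcup_eE_e|$;
- the number $F(a)$ of pairs $(e,i)$, $0\le i\le a_e$, for which positions $i+1,\dots,i+\ell$ from the end $e$ form a flat word.

Suppose the orderings are independent and uniform. Expose the points of the sets $E_e$ one at a time. Each repeats an earlier point with conditional probability at most $6T/N$. Hence $Ee^{J(a)}\le e^{CT^2/N}\le e^D$.

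Divide the words counted by $F(a)$ according to $i\bmod\ell$. Each residue gives at most $3T/\ell$ words, on disjoint positions. By (F1), Hölder's inequality and (3),

$$Ee^{F(a)/\ell}\le\exp(D+CT\ell^{-1-\lambda}).$$

There are at most $e^{CD\log u}$ vectors $a$. Apply (4) to $\max_aJ(a)$ and to $\max_aF(a)/\ell$. For $\Psi=(\max_aF+2\ell\max_aJ)/T$ and some $\lambda'>0$, this gives

$$E\sum_{\text{branches}}\max_A\Psi(A)\le C\frac mN\Big(\frac{D\ell\log u}T+\ell^{-\lambda}\Big)\le C\frac mNu^{-\lambda'}.\tag{6}$$

We next show that a branch has at most $3N\max_A\Psi(A)$ thin cuts. This is trivial if the maximum exceeds 1, so we may assume that all overlaps are at most $T/2$.

Divide the branch into stretches. Suppose a stretch starts at $A$. For a node $A'$ at or below $A$, let $a_e(A')$ be the number of points of $A$ beyond the face $e$ of the cell of $A'$. The stretch continues while $\sum_ea_e(A')\le T$. When the sum first exceeds $T$, truncate the vector to have sum $T$. The overlap bound then shows that at least $T/2$ distinct points have been removed. So there are at most $2N/T+1\le3N/T$ stretches.

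Let $a$ be the vector of the last node in a stretch. To a thin cut made at $A'$ at the end $e$, assign the pair $(e,i)$ with $i=a_e(A')$. Each such cut increases $a_e$, so the pairs are distinct.

Consider the points of $A$ in positions $i+1,\dots,i+\ell$ from $e$. If none lies in another set $E_{e'}$, they are the first $\ell$ points of $A'$ from $e$, and their word is flat. At most $2\ell J(a)$ pairs $(e,i)$ have a window that meets another $E_{e'}$. The stretch therefore has at most $F(a)+2\ell J(a)\le T\Psi(A)$ thin cuts, as required.

By (6), the scales $u>u_0$ contribute at most $Cmu_0^{-\lambda'}$ thin cuts in expectation. Combine this with (5), and choose $u_0$, then $K$, then $D_0$. □

### The proof of Theorem 3.1:

Decreasing $\delta$ only shrinks $\mathcal G$, so we may assume that Lemma 3.1 applies. Consider one tree, and let $m$ be its number of points. Given their types, their features are independent and uniform.

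The type frequencies converge to $\nu$ in probability in the norm $\sum_{y,w}e^w|\cdot|$. Under (B), this follows from the convergence of each frequency and the boundedness of $Ee^{2w}$.

Call the leaves of the upper tree *blocks*. At every cut, delete the open slab between the two values adjacent to the threshold. What remains of the cell of a block $A$ is a box, its *core*, with volume $v_A$. Fix $0<\eta<\min(\delta/4,1/10)$.

**Step 1: most of the volume lies in balanced blocks.** Attach candidate lists in advance to all vertices of the infinite binary tree, and condition on them. Consider all trees with at most $L=\lfloor\varepsilon m\rfloor$ cuts that use these candidates, with an arbitrary slab deleted at each cut. Let $\mathcal C$ be the class of unions of cores of one such tree.

The trace of a member of $\mathcal C$ on a given set of points is determined by the shape, the chosen candidates, the number of points in each core and slab, and the selected cores. So the number of traces on at most $m$ points is at most

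$$\mathcal S=2(L+1)(8q)^L\binom{m+2L}{2L}.$$

Here $\limsup_m m^{-1}\log\mathcal S$ tends to zero with $\varepsilon$, uniformly in $D$.

The Vapnik–Chervonenkis inequality [19, Theorem 12.5] states that the empirical measure of $m'$ independent points deviates from their law by more than $t$ on some member of $\mathcal C$ with probability at most $8\mathcal Se^{-m't^2/32}$. Apply it to each of finitely many types, and bound the remaining types by the norm convergence above. For small enough $\varepsilon$, outside an event of vanishing probability, an upper tree with at most $L$ cuts satisfies

$$\sum_{\text{blocks }A}\ \sum_{y,w}e^w\,\big|N_{y,w}(A)-m\nu_{y,w}v_A\big|\le\eta^2m,\tag{7}$$

where $N_{y,w}(A)$ counts the points of type $(y,w)$. We also take $\varepsilon\le\eta/k_1$. By Lemma 3.1, we can fix $K$ so that, for all large $D$, the upper tree has at most $L$ cuts with probability at least $1-\eta$.

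By (7), the cores have total volume at least $1-\eta^2$. Blocks whose inner sum in (7) exceeds $\eta mv_A$ have total core volume at most $\eta$. Every other block has $v_A\le2|A|/m$ and is $\delta$-balanced, because $\sum_we^w\pi_w<8.3$. Since it was not split, it has at most $K$ points. Among these blocks, those with fewer than $k_1$ points have total core volume at most $2k_1(L+1)/m$.

Call the remaining blocks *good*. Then $X$ lies in the core of a good block with probability $1-O(\eta)-o(1)$.

**Step 2: most features in a block look new.** Let $|A|\le K$. The *pattern* of feature $j$ records the order of the points of $A$ along $j$ and, for each pair of points, the side of their midpoint on which $X$ lies. The number of possible patterns is bounded in terms of $K$.

Let $Q_j$ be the law of the pattern given the data, for $X$ uniform in the core. Let $Q^*$ be its law when all $|A|+1$ values are independent and uniform on an interval. Put $\eta'=\eta/(Kq)$, and say that $A$ *fails* if $\|D^{-1}\sum_jQ_j-Q^*\|_1>\eta'$.

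An upper tree is determined by its shape, its cut features and its block sizes. This gives at most $(8D)^m$ codes. Fix a code. Reveal the blocks it produces and, for each cut, the identities and values of the two adjacent feature entries.

The only remaining constraint is that each unrevealed entry lies in the corresponding side of its core. These entries are therefore conditionally independent and uniform on those sides. At most $2m$ entries are revealed, so at most $2m/\sqrt D$ blocks contain more than $\sqrt D$ of them.

In any other block with at most $K$ points, the $Q_j$ of the features without revealed entries are independent with mean $Q^*$. By Hoeffding's inequality, the block fails with probability at most $Ce^{-\kappa D}$, where $C$ and $\kappa>0$ depend on $K$ and $\eta'$. Different blocks fail independently. The probability that some code has more than $\eta'm$ such failures is at most

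$$(8D)^m\,2^m\,(Ce^{-\kappa D})^{\eta'm}.$$

For large fixed $D$ this tends to zero. A good block has core volume at most $2K/m$, so the good blocks that fail have total core volume $O(\eta)$.

**Step 3: the subtree of a block.** Let $A$ be a good block that does not fail, and let $X$ be uniform in its core. The coordinates of $X$ are independent. So the empirical law $\widehat Q$ of the $D$ patterns satisfies $E\|\widehat Q-Q^*\|_1\le\eta'+C/\sqrt D$.

Below $A$, the path of $X$ visits at most $K$ nodes. It uses the features only through the patterns of the candidates drawn. Replace these by independent draws from $\widehat Q$, and then by independent draws from $Q^*$. The total variation cost is at most $Kq^2/D+Kq\|\widehat Q-Q^*\|_1$.

The resulting process is Algorithm 1. Indeed, the midpoint of the $k$-th and $(k+1)$-th smallest of $N$ uniform values on $[0,1]$ has mean $(k+\frac12)/(N+1)$, and it is independent of their ordering.

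Thus the law of the prediction, given the data, $X$, the resample and the upper tree, has expected distance $O(\eta)+o(1)$ from $\mathcal G$ for large fixed $D$. The vector $V_n(X)$ is an average of these laws, and the distance to a convex set is a convex function. Since $\eta$ is arbitrary, the theorem follows. □

### The proof of Lemma 3.2:

Suppose that the side containing $i$ has $k\le N_t-1$ points. Given the cut, the expected value of $\mathbf 1\{i\in A_{t+1}\}/(N_{t+1}+1)$ is

$$\frac1{N_t+1}\Big(1-\frac1{2(k+1)}\Big)\le\frac{e^{-1/(2N_t)}}{N_t+1}.$$

This proves (a).

Summing the left side over $i$ shows that $N_t/(N_t+1)$ decreases in expectation by at least $1/(2(N_t+1))$ at each step. It stays in $[\frac12,1]$, so $E\sum_t1/(N_t+1)\le1$. This proves (b).

For (c), change the value $\frac12$ of the process at $A_t=\{i\}$ to $\frac23$. It remains a supermartingale, because $\frac{3/2}{N_t+1}\cdot\frac23=\frac1{N_t+1}$. □

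### The proof of Lemma 3.3:

At a medium cut, the chain enters the smaller side with probability at most $k_1/N_t$, and the expected drift is at most $2k_1/N_t$. By Lemma 3.2(b), medium cuts contribute $O(\zeta k_1)$ to all three quantities.

Consider a large cut whose smaller side has $k$ points. Let $d$ be the $\ell^1$ distance between the kind frequencies of that side and those of $A_t$. The chain enters that side with probability $a\in[k/N_t,2k/N_t]$. The expected drift is at most $da+dk/(N_t-k)\le3da$. Also $1/N_t\le a/k$.

The sizes of successively entered smaller sides at least halve. Therefore $E\sum ak^{-1/4}=O(k_1^{-1/4})$, where the sum is over large cuts. This bounds the sum of $1/N_t$, and the drift from cuts with $d\le k^{-1/4}$.

By Hoeffding's inequality for each kind, the other large cuts contribute, per step, at most

$$\frac{Cq}{N_t}\sum_{k\ge k_1}k^{11/10}e^{-2k^{3/10}}=\frac{O(1/k_1)}{N_t}.$$

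Lemma 3.2(b) completes the proof. □

### The proof of Lemma 3.4:

Put $\Lambda=\lceil\log^2q\rceil$, $k_0=\Lambda^7$, $k_1=q^{30}$ and $\sigma=q^{-1/10}$. Constants may depend on $\rho$ and $\mu$. We write $\lesssim$ for an inequality up to a power of $\log q$. A quantity is *negligible* if it is $O(q^{-a})$ for every $a$.

A point of weight above $\Lambda$ is a *giant*. The giants form one kind, and every other type is a kind of its own. A *target* is a point of class 1 and weight one. The *loss* is the total mass of targets in the smaller sides of small cuts.

Let $\tau$ be the first time at which one of the following holds.

- **(E1)** The chain has entered the smaller side of a small cut.
- **(E2)** It has entered the smaller side of a medium cut, or the drift exceeds $q^{-5}$, or $\sum_{i\in A_t}e^{w_i}>q(N_t+1)$.
- **(E3)** The loss exceeds $\pi_1p_1/50$.
- **(E4)** $|x_t|\le2\mu$.

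Steps 1–5 concern times $t<\tau$.

**Step 1: comparing small cuts.** Before $\tau$ we have $N_t\ge2\mu q^{30}$. Every set of kinds has mass at most its $\nu$-probability plus $2q^{-5}$. The giants carry a negligible share of the weight, and $W_{A_t}\le2R_t$. Each class has a share $O(1/b)$ of the points and of the weight, and each rare class has a share $O(q^{-2})$.

In units of $R_t$, class 1 has weight at least $0.97\pi_1\rho\beta$. Every other class has weight at most $(\sum_ww\pi_w+o(1))\beta$. Under (B), $\pi_1=0.5819\ldots$ and $\sum_ww\pi_w=1.5819\ldots$. So under either scheme,

$$\|f\|^2\le\max_yf_y\le1.9f_1.$$

For a set $S$ of at most $k_0$ points without giants, put $\gamma(S)=\|h_S\|^2/W_S$. Then (1) becomes

$$\Delta(S)=\frac{\gamma(S)+\sum_yh_S(y)\,(\|f\|^2-2f_y)}{1-W_S/W_{A_t}}.$$

Thus $|\Delta-\gamma|\lesssim1/b$, while distinct values of $\gamma$ differ by at least $\Lambda^{-16}$. For such sets we obtain three rules.

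- **(P1)** A larger value of $\gamma$ gives a larger gain.
- **(P2)** Of two pure sets of equal weight, the one whose class is lighter in $A_t$ has the larger gain.
- **(P3)** Suppose $S$ contains class 1 and another class, and $h_S(1)\le\gamma(S)$. Then deleting its class-1 points strictly increases the gain. It strictly increases $\gamma$ if $h_S(1)<\gamma(S)$.

For (P3), note that $\gamma(S)$ is a weighted mean of $h_S(1)$ and the value of $\gamma$ on the rest of $S$. If these are equal, the deletion raises the numerator by at least $0.1f_1$. This exceeds the effect of the denominator, which is $\lesssim q^{-30}$.

**Step 2: good steps.** For each $w\le\Lambda$, the common points of weight $w$ form a *group*, and so do the rare points of weight $w$. A group is *abundant* if its mass is at least $\sigma$, and *scarce* otherwise. Since $|x_t|>2\mu$, the abundant common groups have total mass at least $\mu/2$.

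Define the *level* $\ell=\ell_t\ge2$ as the largest of the numbers $2w$, over abundant common groups, and $w$, over abundant rare groups. A step is *good* if the following hold.

- **(G1)** No giant is among the first or last $k_0$ points of an ordering.
- **(G2)** Some ordering starts with a pure set of one or two points of total weight $\ell$. If $\ell\le3$, its class is lighter than class 1.
- **(G3)** All medium cuts have gain at most $(1-\mu/20)\ell$.

We show that each fails with negligible probability. This is clear for (G1).

For (G2), suppose first that a common group defines $\ell$. By Cauchy–Schwarz, an ordering starts with two equally labelled points of that group with probability at least $\sigma^2/(2b)$. This suffices, since $q\sigma^2/b$ is of order $q^{1/20}$. If a rare group defines $\ell$, as it must for $\ell=3$, an ordering starts with one of its points with probability at least $\sigma$.

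If $\ell=2$, the common points of weight above one have total weight $o(R_t)$. A common class at least as heavy as class 1 must hold at least $\beta R_t/4$ of that weight. So there are only $o(b)$ such classes, and we can discard them before applying Cauchy–Schwarz.

For (G3), let $\Sigma$ be the sum of $w_i^2$ over the points that are not giants. Points of abundant common groups have $w(\ell-w)\ge\ell/2$. Points with $\ell<w\le\Lambda$ lie in class 1 or in scarce groups. Hence $\ell W_{A_t}-\Sigma\ge\mu\ell R_t/5$, and so

$$\Sigma/W_{A_t}\le(1-\mu/10)\ell.\tag{8}$$

Let $k_0<k<k_1$ with $\theta=k/N_t\le\frac12$. By (F2) and a union bound, it suffices to treat a Bernoulli$(\theta)$ sample $S$. All statements below hold outside negligible events.

The sample contains no giant. Let $Z_y=\sum w_i(\mathbf 1\{i\in S\}-\theta)$, summed over the points of class $y$ that are not giants. The $Z_y$ are independent, with variances $v_y=O(k\Lambda^2/b)$ whose sum is $v=\theta(1-\theta)\Sigma\ge k/3$. Bernstein's inequality gives

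$$Z_y^2\le(\sqrt{v_y\Lambda}+\Lambda^2)^2\le k/\Lambda^2,\qquad\Big|\sum_yZ_y\Big|\le2\sqrt{k\Lambda^3}.$$

The Chernoff bound for $\sum_y\min(Z_y^2,k/\Lambda^2)$ then gives $\|Z\|^2\le(1+\mu/40)v$.

Since $\|f\|=O(b^{-1/2})$, we have $\|h_S-W_Sf\|\le\|Z\|+o(\sqrt k)$. The denominator in (1) is $(1+o(1))\theta(1-\theta)W_{A_t}$. With (8), this proves (G3).

At a good step, the winning cut is either large, or small with $\gamma\ge\ell$. So Lemma 3.3 applies with negligible $\zeta$. Together with Lemma 3.2(a) and the maximal inequality, it shows that (E2) has probability $O(1/q)=o(p_1)$.

**Step 3: ordinary steps.** A step is *ordinary* if its cut is small and the smaller side $S$ satisfies three conditions:

- all its points lie in abundant groups;
- at most one pair of its points share a label, and such a pair is common;
- $\gamma(S)=\ell$.

The first two conditions imply that every class has weight at most $\ell$ in $S$, so $\gamma(S)\le\ell$. The third then forces every class present to have weight exactly $\ell$. Hence an ordinary step removes at most two common points, and all rare points that it removes have weight $\ell$.

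Give step $t$ the *duration* $1/R_t$. The expected total duration is at most 2. Let $T^*$ be the total duration of the steps that are not ordinary. We claim that

$$ET^*\lesssim\sigma.\tag{9}$$

Large cuts and steps that are not good contribute $O(k_1^{-1/4})$. At any step, the probability that the $k_0$ points at some end contain two equally labelled pairs, or an equally labelled rare pair, is $\lesssim q/b^2+1/q\lesssim q^{-1/2}$.

Every remaining step that is not ordinary removes a point of class 1 or of a scarce group. Once a group has been scarce, at most $\sigma+q^{-5}$ further mass can be removed from it. These steps therefore have total duration $O(p_1+\Lambda\sigma)$. This proves (9).

**Step 4: heavier points of class 1 leave early.** This step is needed only under (B). Fix $w\ge2$, and let $\chi_t$ be the mass of type $(1,w)$. We claim that, with probability $1-o(1)$,

$$\chi_t\le2\sigma p_1\quad\text{at all }t<\tau\text{ with }\ell_t\le2w-2.\tag{10}$$

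Call a step *active* if $\ell_t=2w-1$ and $\chi_t\ge\sigma p_1$. At an active step, let $\kappa$ be the probability that one ordering has all gains at most $\ell+\frac13$. The step is ordinary with probability at most $\kappa^q$.

Take a uniform ordering and two given points of type $(1,w)$, and swap these into the first two positions. The result is uniform among orderings that start with them. Outside an event of probability $O(q^{-20})$, no giant moves and the last $k_0$ positions are untouched.

For a cut with both sides larger than $k_0$, the swap changes $h_S-W_Sf$ and $W_S$ by $O(\Lambda)$, while the denominator in (1) is at least $k_0/2$. So gains that were at most $\ell+\frac13$ stay at most $\ell+\frac23$. The initial pair has gain $\ell+1+o(1)$.

If the other $q-1$ orderings have all gains at most $\ell+\frac13$, the winner is then an initial segment of at most $k_0$ points of this ordering. These events are disjoint for the $q$ orderings. So a small cut removes a point of type $(1,w)$ with probability at least

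$$\tfrac12q\sigma^2p_1^2\big(\kappa^q-O(q^{-20})\big).$$

The total mass removed in this way is at most $2p_1$. Hence the total duration $T_w$ of active ordinary steps satisfies

$$ET_w=O\big(1/(q\sigma^2p_1)\big)=O(q^{-1/20}).$$

Suppose that (10) fails at time $t$. The rare group of weight $2w-1$ is then scarce, so small cuts have removed mass at least $\mu\pi_{2w-1}/2$ from it. Each ordinary step that took part had level $2w-1$. Each was active, because $\chi$ can increase only by drift. Thus $k_0(T^*+T_w)\ge\mu\pi_{2w-1}/2$. This has probability $o(1)$, which proves the claim.

**Step 5: the expected loss is $o(p_1)$.** Steps that are not good contribute a negligible amount. Consider a good step with a small cut whose smaller side $S$ contains a target. There are four cases.

(i) $S$ has at least three points of class 1.

(ii) $S$ has exactly one point of class 1.

(iii) $S$ has exactly two points of class 1, is not pure, and satisfies $h_S(1)\le\gamma(S)$.

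(iv) $S$ has exactly two points of class 1, and is pure or satisfies $h_S(1)>\gamma(S)$.

Case (i) has probability $\lesssim qp_1^3\lesssim p_1q^{-1/2}$.

For (ii) and (iii), fix an end $e$ of an ordering $j$, and delete the class-1 points from that ordering. Let $\mathcal H_e$ be the event that it now has, at the end $e$, a segment of at most $k_0$ points without giants whose gain in $A_t$ exceeds all gains in the other orderings. Let $\mathcal H_e^+$ require in addition that this segment has $\gamma>\ell$. By (P3), case (iii) at $e$ implies $\mathcal H_e$, and case (ii) at $e$ implies $\mathcal H_e^+$.

Both events are independent of the positions of class 1 in ordering $j$. With probability at least $\frac12$, none of these positions is among the $k_0$ nearest to $e$. In that case $\mathcal H_e$ makes $j$ the unique best ordering, and $\mathcal H_e^+$ also implies that the step is not ordinary. Therefore

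$$\sum_eP(\mathcal H_e)\le4,\qquad\sum_eP(\mathcal H_e^+)\le4P(\text{the step is not ordinary}).$$

The probability of at least $r\in\{1,2\}$ class-1 points among those $k_0$ positions is $\lesssim p_1^r$. So case (iii) has probability $\lesssim p_1^2$, and case (ii) has probability $\lesssim p_1P(\text{the step is not ordinary})$. Summing with durations and using (9), the expected loss from (i)–(iii) is $\lesssim p_1\sigma$.

In case (iv), let $w$ be the weight of the other class-1 point. Then $w+1\ge\gamma(S)\ge\ell$. If $w+1=\ell$, then $S$ is pure, and (G2) and (P2) force $\ell\ge4$. In every case we get $w\ge2$ and $\ell\le2w-2$.

So each such loss comes with the removal of a point of type $(1,w)$ at a level covered by (10). For each fixed $w$, its expected total is $o(p_1)$. All $w>w_0$ together contribute at most $p_1\sum_{w>w_0}\pi_w+2q^{-5}$. Letting $w_0$ be large proves the assertion. In particular, (E3) has probability $o(1)$.

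**Step 6: conclusion.** Let $U_t$ be the number of targets in $A_t$ divided by $N_t+1$. By Lemma 3.2(a), the chain ends at a target with probability at most $2EU_\tau$.

On (E1), the contribution to $EU_\tau$ is at most the expected loss divided by $2\mu$, which is $o(p_1)$. On (E2), it is $O(1/q)$. Outside these two events, $|x_\tau|\ge\mu$ and $U_\tau\le2p_1/\mu$. We may therefore discard any further event of probability $o(1)$, including (E3).

It remains to treat (E4). Let $z_t$ be $2\mu$ plus the mass of the common groups. Then $z_t\ge|x_t|$, $z_0\ge1$ and $z_\tau\le4\mu$. An ordinary step lowers $\log z_t$ by at most $(2+o(1))/N_t$. The other steps together lower it by at most $(k_0T^*+q^{-5})/(2\mu)$, which tends to zero in probability. So, after discarding an event of probability $o(1)$,

$$\sum_{t<\tau}\frac1{N_t}\ge\frac12\log\frac1{4\mu}-o(1).$$

By Lemma 3.2(a), this case contributes at most $(1+o(1))p_1(4\mu)^{1/4}$ to $EU_\tau$.

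Finally, by Lemma 3.2(c), the chain ends at a class-1 point of weight above one with probability at most $\frac32(1-\pi_1)p_1+o(p_1)$. □

### The proof of Theorem 3.2:

Under (B), take $\mu=10^{-12}$. Then $\frac32(1-\pi_1)+2(4\mu)^{1/4}<0.63$. Under (S), take $\mu\le10^{-12}$ with $2\rho(4\mu)^{1/4}<0.9$. In both cases, for large $q$, Lemma 3.4 gives $G_1(A)\le0.95\beta$ for all sets $A$ that it covers.

By Lemma 3.2(c), the rare classes together receive at most $2\mu$. The common classes therefore receive at least $0.99\beta$ on average. Hence the linear function

$$\varphi(v)=\frac1b\sum_{y\text{ common}}v_y-v_1$$

is at least $0.04\beta$ on the set $\mathcal G$ defined by $\delta=q^{-5}$ and $k_1=q^{30}$.

By Theorem 3.1, $\lim_D\limsup_nP(\varphi(V_n(X))<0.02\beta)=0$. By Chebyshev's inequality, the vote frequencies of $M\to\infty$ trees differ from $V_n(X)$ by $o(1)$ in probability. Class 1 cannot win when $\varphi$ of the vote frequencies is positive. This proves the first assertion.

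The second follows from $P(g_n(X)=Y)\le\beta+p_1P(g_n(X)=1)$ and $1-L^*=p_1=\rho\beta$. □

### The proof of Lemma 3.5:

Put $k_0=s-1$ and $k_1=\lceil\log^{10}q\rceil$. Write $x_t=(x_{t,1},x_{t,2})$ and $J_t=x_{t,1}^2-x_{t,2}^2$, so that $J_0=1-2p_2+o(1)$. The proportion $r$ of class 2 in $A_t$ satisfies $1-2r=J_t/|x_t|^2$.

Stop when the chain enters the smaller side of a small or medium cut, when $|x_t|\le z$, or when $|J_t-J_0|>\eta$. For a small fixed $\eta$, the proportion $r$ stays in a compact interval $I\subset(0,\frac12)$ before this time. Also $N_t\ge zk_1$.

**Step 1: the winning cut.** Let $\mathrm{kl}(\theta)$ be the relative entropy of Bernoulli$(\theta)$ with respect to Bernoulli$(r)$. Put

$$a=\frac1{1-2r}\log\frac{1-r}r.$$

Expanding at $\frac12$ shows that $\mathrm{kl}(\theta)-a(\theta-r)^2$ is a function of $(\theta-\frac12)^2$ with positive second derivative. This function and its derivative vanish at $(r-\frac12)^2$. Hence $\mathrm{kl}(\theta)/(\theta-r)^2$, extended continuously to $\theta=r$, attains its minimum $a$ only at $\theta=1-r$.

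Fix $\varepsilon<\eta/4$ with $\varepsilon<\frac12-\max I$. By compactness there is $\xi\in(0,1)$ such that

$$\mathrm{kl}(\theta)\ge(1+\xi)\,a(\theta-r)^2\qquad(r\in I,\ |\theta-(1-r)|\ge\varepsilon).$$

Consider a cut whose smaller side has $k$ points. Let $\theta$ and $\theta'$ be the class-2 proportions of its smaller and larger sides. By (1),

$$\Delta/2=k(\theta-r)^2+(N_t-k)(\theta'-r)^2,$$

and the first term is at least the second. By (F2) and the Chernoff bound for each class, the first $k$ points of an ordering have proportion $\theta$ with probability at most

$$7\sqrt k\,\exp\big(-k\,\mathrm{kl}(\theta)-(N_t-k)\,\mathrm{kl}(\theta')\big).\tag{11}$$

Put $\Delta_0=2(1-\xi/4)(\log q)/a$. For $k=\lfloor(1-\xi/8)(\log q)/\mathrm{kl}(1-r)\rfloor$, Stirling's formula shows that the first $k$ points contain $\lceil(1-r)k\rceil$ points of class 2 with probability $q^{-1+\xi/8+o(1)}$. This cut has gain above $\Delta_0$. So the winning gain exceeds $\Delta_0$, except with probability smaller than any power of $1/q$.

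If $\Delta\ge\Delta_0$ and $|\theta-(1-r)|\ge\varepsilon$, the exponential in (11) is at most $q^{-(1+\xi/2)(1-\xi/4)}\le q^{-1-\xi/8}$. If $|\theta-(1-r)|<\varepsilon$ and $k\ge s$, it is smaller than any power of $1/q$.

Take a union bound over the $2q$ ends and the at most $k_1^2$ pairs $(k,\theta)$ with $k<k_1$. Outside an event of probability $\zeta=q^{-\xi/10}$, the winning cut is either large, or small with $|\theta-(1-r)|<\varepsilon$. Call a small cut of this form *regular*. Its smaller side is a leaf that predicts class 2.

**Step 2: the volume of these leaves.** A regular cut that removes mass $h=o(1)$ changes $J_t$ by

$$-2h|x_t|(1-r-\theta)+O(h^2).$$

The removed masses sum to at most 1, so regular cuts change $J_t$ by at most $2\varepsilon+o(1)$ in total.

Since $\zeta k_1\to0$, Lemmas 3.2(b) and 3.3 show that the drift and the mass removed by other small cuts have expectation $o(1)$. They also show that the chain enters the smaller side of a medium cut, or of a small cut that is not regular, with probability $o(1)$. So, with probability $1-o(1)$, the chain either enters a leaf that predicts class 2 or first reaches $|x_t|\le z$.

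At a small or medium cut, the chain stays on the larger side with probability at most $(N_t-k)/N_t$. Large cuts do not change $|x_t|$. Hence $1/|x_t|$, set to zero on entering the smaller side of a small or medium cut, is a supermartingale starting at 1. The second alternative therefore has probability at most $z$. □

### The proof of Theorem 3.3:

By Lemma 3.5, for large $q$ the second coordinate is bounded away from $\frac12$, from above, on the set $\mathcal G$ defined by $\delta=1/\log q$ and $k_1=\lceil\log^{10}q\rceil$. As in the proof of Theorem 3.2, we get $\lim_D\limsup_nP(g_n(X)=1)=0$. The rule that always predicts class 2 has error $p_1=1-L^*$. □

### The proof of Corollary 3.1:

Condition on the labels. The $D$ feature columns, each including its coordinate of $X$, are independent. The path of $X$ uses at most $n$ candidate lists, which we draw in advance, one for each depth. Call a feature *repeated* if it occurs in two lists. The expected proportion of repeated features in a list is at most $nq/D$.

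Run the tree while ignoring repeated features. At each depth, all $q$ columns of the current list are independent of the run so far. By symmetry, a repeated feature would have won at that depth with probability at most $nq/D$. So this run agrees with the actual one except with probability $n^2q/D$.

The same comparison holds if every occurrence of a repeated feature receives a new column, which gives Algorithm 1. The subsample is $(1/\log q)$-balanced with probability tending to one, and $n^2q/D\to0$. By Lemma 3.5, the conditional mean of the class-2 vote $V_{n,2}(X)$ is at least $1-z-o(1)$ in probability.

The vote is an average, over the tree's randomness, of indicators that depend only on the listed columns. A given nonempty set of columns is contained in the lists with probability at most $nq/D$. Apply Cauchy–Schwarz to each nonconstant term of the orthogonal (Hoeffding) decomposition over columns. This bounds the conditional variance of the vote by $nq/D\to0$.

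Since $1-z>\frac12$, the forest predicts class 2 with probability tending to one. □
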